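# Conservative Safety Claims from the Operational History of Many System Versions

Claude

*Autonomous unpublished manuscript*

## Abstract

**Context:** Safety-critical software is released in many versions and operated in many environments, and some versions fail. Conservative Bayesian Inference (CBI) finds the least posterior confidence in a reliability bound that is compatible with partial prior knowledge. Zhao, Salako, Strigini, Robu and Flynn determined this confidence for one version with failures, and for two versions without failures.

**Objective:** We seek the same quantity for any number of versions, with failures allowed in each, when the versions are linked by uncertain "no worse than" claims.

**Method:** We treat the claims as a directed graph and determine which of them a worst-case prior violates together.

**Results:** For every tree of claims and all failure counts, we give the exact infimum and a worst-case prior. Both theorems of Zhao et al. are special cases of one resulting closed form. For general graphs of uncertain claims between tested versions, confidence is positive exactly when some spanning tree directed away from the engineering goal has total doubt below 1. If only the assessed version has failed, at a frequency within the required bound, a polynomial-size linear programme gives the exact infimum. With arbitrary failures, a polynomial-size programme approximates it on graphs of bounded treewidth. On unrestricted acyclic graphs, one failure of another version makes the problem NP-hard.

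**Conclusion:** A whole version history can be used conservatively. However, the worst-case prior for failure-free evidence does not carry over: its natural adaptation can report 95% confidence where only 37% is justified.

## 1. Introduction

Operational testing alone seldom demonstrates the reliability required of a safety-critical system [2]. Autonomous vehicles (AVs) are a prominent example [3]. Bayesian assessment can add other evidence, but needs a prior distribution that an assessor can rarely justify in full. CBI [4] asks only for constraints on the prior, and reports the worst posterior that they permit.

Zhao et al. [1] proved two CBI theorems on confidence in a failure-rate bound. The first concerns one version, believed with confidence $\theta$ to meet an engineering goal, and allows failures. The second adds a new version, believed with confidence $\phi$ to be no worse than the first, but requires that neither has failed. Later work developed other beliefs about such a pair [6, 7, 8] and a general theory of extremal priors [10]. An AV programme raises three further needs.

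*a) Long histories.* There are many releases, which may branch into deployments in different cities.

*b) Earlier failures.* An assessment that takes credit for an old version's mileage must also account for its failures.

*c) Overlapping arguments.* A release may be compared with several predecessors and also have its own verification evidence.

Our contributions are:

*1)* The exact conservative confidence for any tree of versions and any failure counts (Theorem 1). Its corollaries contain both theorems of [1], solve the two-version problem with failures, and give the required test mileage.

*2)* A necessary and sufficient condition for an arbitrary network of claims to support positive confidence (Theorem 2).

*3)* Polynomial-size linear programmes for networks, which are exact when the other versions have not failed (Theorem 3) and approximate for arbitrary failures at bounded treewidth (Theorem 4). The general reduction in [10] has exponentially many cells on these problems.

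*4)* A proof that no efficient method can drop both restrictions, unless P = NP (Theorem 5).

Section 2 sets out the model. Sections 3 and 4 treat trees and networks. Section 5 discusses two fallacies, Section 6 reviews related work, and Section 7 concludes. The theorems are proved in the appendices.

## 2. Operational evidence & prior knowledge

Let $V=\{1,\dots,m\}$ be the versions. The same software in a new environment counts as a new version. Version $v$ has an unknown probability of failure per mile $X_v\in[p_l,1]$, and has had $k_v$ failures in $n_v\ge0$ miles. Under the Bernoulli model of [1], the likelihood is

$$L(x)=\prod_{v\in V}L_v(x_v),\qquad L_v(z)=z^{k_v}(1-z)^{n_v-k_v},$$

with $0^0=1$. Write $N=\sum_v n_v$.

We assess a *target* $t\in V$ against a bound $p$. The engineering goal is $\epsilon$, and $0<p_l<\epsilon<p<1$. A point $x$ is *safe* if $x_t\le p$ and *unsafe* otherwise.

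Represent the goal by an extra node $0$ with $X_0=\epsilon$. A *claim* $(u,v)$, where $u\in V\cup\{0\}$ and $v\in V\setminus\{u\}$, asserts that $X_v\le X_u$. The assessor supplies a set $E$ of claims with *doubts* $\delta_{uv}\in[0,1]$. A prior is *admissible* if

$$\Pr(X_v>X_u)\le\delta_{uv}\qquad\text{for all }(u,v)\in E. \tag{1}$$

Nothing else is assumed about dependence between the rates. We regard claims as arcs $u\to v$ and assume that every version is reachable from $0$. The two-version model of [1] is the path $0\to1\to2$, with doubts $1-\theta$ and $1-\phi$.

For a prior $F$, put

$$b(F)=\int_{x_t>p}L\,dF,\qquad g(F)=\int_{x_t\le p}L\,dF.$$

Over admissible priors with $b+g>0$, the conservative confidence is

$$C=\inf_F\Pr(X_t\le p\mid\text{evidence})=\frac1{1+R},\qquad R=\sup_F\frac{b(F)}{g(F)}\in[0,\infty].$$

Thus $R$ is the worst-case posterior odds against the bound.

We also use the following notation.

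- $S(x)$ is the set of claims violated at $x$.
- $x[U,z]$ is the point equal to $z$ on $U\subseteq V$ and to $p_l$ elsewhere. For $z>\epsilon$, it violates exactly the claims entering $U$.
- $\Delta$ is the sum of all doubts.
- $D$ is the least total doubt of an *arborescence*, that is, a spanning tree of claims directed away from $0$.
- $G_0=\prod_v\min\{L_v(p_l),L_v(\epsilon)\}$, which is positive.

## 3. CBI for a tree of versions

### 3.1 CBI with failures in every version

Suppose exactly one claim enters each version $v$. We label that claim $v$ and write its doubt as $\delta_v$. Let $V_v$ be the subtree rooted at $v$, and $P$ the set of versions on the path from $0$ to $t$.

Throughout this section, every leaf other than $t$ has at least one failure-free mile. We also assume $\delta_v>0$ for some $v\in P$, since otherwise $C=1$. Define

$$G=\min\{L(x):S(x)=\emptyset\},\qquad B_S=\max\{L(x):x_t\ge p,\ S(x)\subseteq S\},$$

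with $B_S=0$ if $S\cap P=\emptyset$.

Finding $B_S$ means maximising a concave log-likelihood under order constraints. The value $G$ is the product of $G^{(v)}$ over the children of $0$, where

$$G^{(v)}=\min\Big\{\prod_{w\in V_v}L_w(p_l),\ \ L_v(\epsilon)\prod_{w\text{ child of }v}G^{(w)}\Big\}. \tag{2}$$

**Theorem 1.** *If $\Delta\ge1$, then $C=0$. If $\Delta<1$, then*

$$R=\frac1G\,\max_{\pi}\ \frac{\sum_S\pi_SB_S}{1-\Delta+\sum_S(|S|-1)\pi_S}, \tag{3}$$

*where $S$ ranges over nonempty sets of claims, $\pi_S\ge0$, and $\sum_{S\ni v}\pi_S\le\delta_v$ for every $v$.*

*If $r$ versions other than $t$ have failed, only sets with $|S|\le r+1$ are needed in (3). The value (3) is approached by priors with at most $m+1$ support points. All these statements also hold when (1) is imposed with equality, as in [1].*

The proof is in Appendix B. For a suitable optimal $\pi$, the limiting prior puts mass $\pi_S$ at a maximiser for $B_S$. It puts the unused doubt of claim $v$ at $x[V_v,1]$, and the remaining mass at a minimiser for $G$.

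Formula (3) expresses a trade-off. Violating several claims together may explain the observed failures better, which raises the numerator. It also spends several doubts on the same probability mass, which leaves more mass on safe points.

**Corollary 1 (failures only in the target).** *Let $\Delta<1$, let $t$ be a leaf with $k=k_t$ failures, and let all other versions be failure-free. For $v\in P$, let $N_v$ be the total mileage on the path from $v$ to $t$, inclusive. Put $q_v=\max\{p,k/N_v\}$, with $q_v=p$ if $N_v=0$. Then*

$$R=\frac{\sum_{v\in P}\delta_v\,q_v^{\,k}(1-q_v)^{N_v-k}(1-p_l)^{N-N_v}}{(1-\Delta)(1-\epsilon)^{N-n_t}\min\{L_t(p_l),L_t(\epsilon)\}}. \tag{4}$$

*Proof.* Here $r=0$, so only singletons are needed, and $\pi_{\{v\}}=\delta_v$ is optimal. If only $v\in P$ is violated, all rates from $v$ to $t$ are at least $x_t$. The likelihood is then largest when these rates equal $q_v$ and all others equal $p_l$. The minimum $G$ is attained with every non-target rate at $\epsilon$. ∎

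For $m=1$, (4) is Theorem 1 of [1] in its nontrivial range $p>\epsilon$. For the path with $m=2$ and $k=0$, it is Theorem 2 of [1].

**Corollary 2 (two versions, arbitrary failures).** *For $0\to1\to2$, with $t=2$ and $\theta+\phi>1$,*

$$R=\max_{s\in\{0,\ \min(1-\theta,\,1-\phi)\}}\frac{(1-\theta-s)B_{\{1\}}+(1-\phi-s)B_{\{2\}}+sB_{\{1,2\}}}{(\theta+\phi-1+s)\,G}. \tag{5}$$

*Proof.* Given $s=\pi_{\{1,2\}}$, it is optimal to give the remaining doubt to the singletons. The resulting ratio is monotone in $s$. ∎

### 3.2 Miles needed for a claim

**Q1: Given the history, how many miles must a new version drive to reach confidence $c\in(0,1)$?**

Let $t$ be a leaf, $\Delta<1$ and $k_t\le pn_t$. Lowering $x_t$ to $p$ then creates no violation and does not decrease $L$. Hence $B_S=L_t(p)B'_S$, where $B'_S$ depends only on the other versions.

Let $H$ be the maximum in (3), without the factor $1/G$, computed with $B'_S$ in place of $B_S$. For $z\in\{p_l,\epsilon\}$, let

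$$G'_z=\min\Big\{\prod_{v\ne t}L_v(x_v):S(x)=\emptyset,\ x_t=z\Big\}.$$

Lemma 1(b) in Appendix A gives $G=\min_zG'_zL_t(z)$. Rearranging $R\le(1-c)/c$ shows that $C\ge c$ exactly when

$$n_t\ge k_t+\max_{z\in\{p_l,\epsilon\}}\frac{\ln\dfrac{cH}{(1-c)G'_z}+k_t\ln\dfrac pz}{\ln\dfrac{1-z}{1-p}}. \tag{6}$$

A history of any length therefore enters the test plan through just three numbers: $H$, $G'_{p_l}$ and $G'_\epsilon$.

## 4. CBI for networks of claims

We now allow any number of claims into each version, including direct claims $(0,v)$ about the goal. Cycles are also allowed.

**Q2: When can the claims support any confidence at all?**

**Theorem 2.** *Suppose all doubts are positive, and every version other than $t$ has a failure-free mile. Then, whatever the failure counts, $C>0$ if and only if $D<1$.*

The proof is in Appendix C. For an acyclic network, $D=\sum_v\min_{u:(u,v)\in E}\delta_{uv}$. For the two-version path, the condition is the threshold $\phi>1-\theta$ of [1].

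**Q3: What is the exact confidence when the other versions have not failed?**

Let $T=\{v:n_v>0\}$ and put

$$\rho_t=1,\qquad \rho_v=\Big(\frac{1-p}{1-p_l}\Big)^{n_v}\ \ (v\ne t),\qquad \kappa=\frac{L_t(p)(1-p_l)^{N-n_t}}{G_0}.$$

**Theorem 3.** *Suppose $k_v=0$ for $v\ne t$, and $k_t\le pn_t$. If $k_t>0$, suppose also that no claim leaves $t$. Then $R/\kappa$ is the value, possibly infinite, of*

$$\begin{aligned}
\text{maximise}\quad&y_t-w_{00}\\
\text{subject to}\quad&(y_v-y_u)^++\sum_{\tau\in T}(z^\tau_v-z^\tau_u)^+\le\delta_{uv}\Big(1+y_t+\sum_{\tau\in T}z^\tau_\tau\Big)&&(u,v)\in E,\\
&w_{im}\ge y_i&&0\le i\le m,\\
&w_{i,j-1}\ge w_{ij},\qquad w_{i,j-1}\ge\rho_jw_{ij}+(1-\rho_j)w_{jj}&&0\le i<j\le m.
\end{aligned} \tag{7}$$

*Here all variables are nonnegative, $y_0=z_0^\tau=0$, and $a^+=\max\{a,0\}$.*

The proof is in Appendix D. With an auxiliary variable for each positive part, (7) is a linear programme with $O(m|E|)$ variables and constraints, whatever the mileage. In particular, it solves the failure-free problem on every network.

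**Q4: What if a network has failures throughout?**

Consider the undirected graph of claims between versions, omitting node $0$. A *tree decomposition* is a tree of subsets of $V$, called bags, such that the ends of each edge share a bag and the bags containing each version form a nonempty subtree. Its *width* $\omega$ is the largest bag size minus one.

For example, suppose each release has its own goal claim and is compared with its last $j$ predecessors. Then one can take $\omega\le j$.

Let $\delta_{\min}$ be the least doubt, and put

$$\Lambda=\sum_v\Big|\ln\frac{L_v(\epsilon)}{L_v(p_l)}\Big|\ \le\ \Big(\sum_vk_v\Big)\ln\frac{\epsilon}{p_l}+\frac{N\epsilon}{1-\epsilon}.$$

Mileage enters this bound only through $N\epsilon$, the number of failures expected at the engineering goal.

**Theorem 4.** *Suppose $\delta_{\min}>0$, $D<1$, and every tested version has a failure-free mile. Let a tree decomposition of width $\omega$ be given. For $0<\eta<1/3$, put*

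$$W=\Lambda+\ln\frac1{\eta\,\delta_{\min}(1-D)}.$$

*There is an explicit linear programme with $(mW/\eta)^{O(\omega+1)}$ variables and constraints whose value $\tilde R$ satisfies*

$$(1-3\eta)R\le\tilde R\le R.$$

The proof is in Appendix E. It follows that $(1+\tilde R/(1-3\eta))^{-1}$ is a guaranteed lower bound on $C$, so the approximation can be used conservatively.

**Q5: Can one efficient method handle all networks and all evidence?**

**Theorem 5.** *Fix rationals $0<p_l<\epsilon<p\le1/8$. Unless P = NP:*

1. *no polynomial-time algorithm decides whether $C\ge c$ for a given rational $c$;*
2. *no algorithm approximates $R$ within a factor $1+\eta$ in time polynomial in the input size, $1/\delta_{\min}$ and $1/\eta$.*

*Both statements hold even for acyclic networks with $\Delta\le1/2$, only two tested versions, fixed mileages, and one failure in total.*

The proof is in Appendix F. Without that failure, Theorem 3 would apply. On a tree with one failure, (3) needs only $O(m^2)$ variables.

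## 5. Potential fallacies in using a version history

*a) Keeping the failure-free masses and moving only their locations.* The three-point prior of [1] never violates both claims together. It is tempting to keep its masses after a failure and merely re-optimise their locations. This amounts to taking $s=0$ in (5).

For example, let

$$p_l=10^{-5},\quad\epsilon=10^{-4},\quad p=10^{-3},\quad\theta=0.9,\quad\phi=0.99.$$

Suppose version 1 had 10 failures in 25,000 miles, and version 2 has had none. In units of $L_1(4\times10^{-4})L_2(p)$,

$$B_{\{1\}}\approx2.904\times10^{-3},\qquad B_{\{2\}}\approx1.722\times10^{-3},\qquad B_{\{1,2\}}=1.$$

The choice $s=0.01$ gives odds about 33 times those for $s=0$. Table 1 shows the effect on the test plan (6).

| Calculation | Failure-free miles prescribed for version 2 | True conservative confidence |
|---|---|---|
| $s=0$ | $2.23\times10^4$ | 37% |
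| Corollary 2 | $2.59\times10^4$ | 95% |

*Table 1: Two test plans intended to give 95% confidence.*

The error in the odds is unbounded. If $k_1/n_1$ is held fixed in $(\epsilon,p)$, then $B_{\{1,2\}}/\max\{B_{\{1\}},B_{\{2\}}\}$ grows exponentially with $n_1$. The evidence suggests that version 1 missed its goal but met the bound, and an unsafe version 2 then requires both claims to be false.

*b) Ignoring doubts about side branches.* The sum $\Delta$ in Theorem 1 includes claims off the path to the target. Under (1), evidence about a side branch can be informative about the target through dependence in the prior. For instance, ten tested deployments, each supported only by 90% confidence in the goal, have $\Delta=1$ and so $C=0$. An assessor who considers such dependence implausible needs to state that as further prior knowledge.

## 6. Related work

CBI originates with Bishop et al. [4] and belongs to robust Bayesian analysis [13]. Our model and objective come from Zhao et al. [1]. Littlewood et al. [5] study the replacement of a system by one believed to be better.

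The closest subsequent work is by Salako, Strigini and Zhao [6], who derive confidence bounds from failure-free operation of two systems under several forms of belief in improvement. Aghazadeh Chakherlou and co-authors [7, 8] also study safe operation before a change. We extend the number of versions, the pattern of comparisons and the permitted evidence. We do not cover every form of belief in those papers.

Salako and Muhammad [9] allow failures and many interval constraints for a single rate. Salako and Zhao [12] relax independence between tests. Muhammad and Salako [11] treat continually learning software, bounding next-demand success under beliefs about the probabilities of outcome sequences.

Salako and Muhammad [10, Proposition 2.3] reduce problems with overlapping probability constraints to discrete priors with small support. The existence of small extremal priors is therefore known. Applied to (1), their reduction distinguishes every violation pattern, of which there can be $2^{|E|}$. To our knowledge, the solution (3) with its restriction to small sets, the threshold, the compact programmes and the hardness result are new.

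Several tools are borrowed. Theorem 2 rests on the arborescence duality of Edmonds and Fulkerson [14]. We normalise ratios as Charnes and Cooper do [15]. The level-set argument in Theorem 3 is the one underlying the Lovász extension [16], and its inequalities for $w$ adapt, in dual form, the token-passing construction of Alaei et al. [17]. Theorem 4 uses established rounding and tree-decomposition techniques [18, 19]. Theorem 5 starts from a result of Lund and Yannakakis [20]. Its gadget draws on Poljak's double subdivision of edges [21] and the familiar encoding of vertex covers as multiterminal cuts.

## 7. Conclusions & future work

The one-version and two-version theorems of [1] are instances of a single exact result for trees of versions with arbitrary failures. Earlier failures change the structure of the worst case, because violating several claims together can become more damaging than violating them separately. For networks, we have identified when confidence is positive, two broad classes with compact programmes, and a computational barrier beyond them.

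Three questions remain:

*(i)* Can (3) be evaluated exactly in polynomial time when the number of versions with failures is unbounded?

*(ii)* Which justifiable restrictions on prior dependence permit useful claims when $D\ge1$?

*(iii)* How do the results change when the outcomes of successive miles are dependent?

## Appendix A. Three preliminary facts

**Lemma 1.**

*(a) Every $x$ with $x_t\ge p$ is a limit of unsafe points that violate exactly $S(x)$.*

*(b) For every $x$ there is $\hat x\in\{p_l,\epsilon,1\}^m$ with $S(\hat x)\subseteq S(x)$, with $\hat x_v=1$ exactly when $x_v>\epsilon$, and with*

$$\prod_{v:x_v\le\epsilon}L_v(\hat x_v)\le\prod_{v:x_v\le\epsilon}L_v(x_v).$$

*(c) Every admissible prior satisfies $g(F)\ge(1-D)G_0$.*

*Proof.* (a) Increase all coordinates equal to $p$ by the same sufficiently small amount.

(b) Take $s$ uniform on $[p_l,\epsilon)$. Let $f_s$ send $[p_l,s]$ to $p_l$, $(s,\epsilon]$ to $\epsilon$, and $(\epsilon,1]$ to $1$. This map is nondecreasing and fixes $\epsilon$, so applying it to every coordinate creates no violation.

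For $z\le\epsilon$ we have $\mathbb Ef_s(z)=z$. Since $\ln L_v$ is concave on $[p_l,\epsilon]$, Jensen's inequality gives $\mathbb E\ln L_v(f_s(z))\le\ln L_v(z)$. Summing over the coordinates at most $\epsilon$ shows that some $s$ works. There are finitely many candidates for $\hat x$, so the choice can be made measurably.

(c) With probability at least $1-D$, all claims of a cheapest arborescence hold. All rates then lie in $[p_l,\epsilon]$, where each $L_v$ is least at an endpoint. ∎

By (a) and continuity, when we bound $R$ from below using a finitely supported prior, we may count atoms with $x_t=p$ as unsafe. We do so below.

## Appendix B. Proof of CBI Theorem 1

**Problem:** Maximise $b(F)/g(F)$ subject to (1) on a tree.

**Solution:** The supremum is (3) if $\Delta<1$, and infinite otherwise.

*Proof.* By Lemma 1(b), $G$ is attained in $\{p_l,\epsilon\}^m$. A version at $p_l$ forces its whole subtree to $p_l$, whereas a version at $\epsilon$ leaves its children free to take either value. This proves (2).

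Stages 1–3 assume $\Delta<1$.

*Stage 1: upper bound.* Given an admissible $F$, put

$$\pi_S=\Pr(X_t>p,\ S(X)=S).$$

These masses satisfy the constraints in (3), and $b(F)\le\sum_S\pi_SB_S$. Also,

$$\Pr(S(X)=\emptyset)=1-\mathbb E|S(X)|+\mathbb E(|S(X)|-1)^+\ \ge\ 1-\Delta+\sum_S(|S|-1)\pi_S.$$

Points with no violation are safe and have likelihood at least $G$. Hence $b(F)/g(F)$ is at most the right side of (3).

*Stage 2: small sets suffice.* Call a nonempty $S$ *essential* if $B_{S\setminus\{v\}}<B_S$ for every $v\in S$. Mass on a set with $B_S=0$ can be deleted. Mass on any other set can be moved to an essential subset with the same value of $B$. Both operations preserve feasibility and the numerator, and neither increases the denominator. So essential sets suffice.

Delete the arcs of an essential $S$ from the tree. Each $v\in S$ is then the root of its own component. Suppose this component contains neither $t$ nor a version with a failure. In a maximiser for $B_S$, lower all rates in the component to $p_l$.

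The likelihood does not decrease. Claim $v$ and the claims inside the component now hold, and all claims leaving the component belong to $S$. Thus $B_{S\setminus\{v\}}=B_S$, a contradiction. Each of the $|S|$ components therefore contains $t$ or a version with a failure, so $|S|\le r+1$.

*Stage 3: attaining the bound.* Restrict to essential sets and introduce slacks

$$s_v=\delta_v-\sum_{S\ni v}\pi_S\ge0.$$

The pairs $(\pi,s)$ form a polytope defined by nonnegativity and $m$ equations. A ratio of affine functions with positive denominator attains its maximum at a vertex. We may therefore choose an optimum with at most $m$ nonzero coordinates.

Put mass $\pi_S$ at a maximiser for $B_S$. Since $S$ is essential, this point violates exactly $S$.

Put mass $s_v$ at $x[V_v,1]$, which violates only claim $v$. If $v\in P$, this point is unsafe. Otherwise $V_v$ contains a leaf other than $t$, so the point has likelihood zero. In either case it contributes nothing to $g$.

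The remaining mass is

$$1-\sum_S\pi_S-\sum_vs_v=1-\Delta+\sum_S(|S|-1)\pi_S>0.$$

Put it at a minimiser for $G$. This prior has at most $m+1$ atoms and meets every constraint with equality. By Lemma 1(a) and Stage 1, its perturbations have odds tending to (3).

*Stage 4: the case $\Delta\ge1$.* Lay arcs of lengths $\delta_v$ end to end around a circle of circumference 1. They cover it. A uniform point on the circle thus defines a nonempty random set $S$ with $\Pr(v\in S)=\delta_v$.

Let $d_w$ count the members of $S$ on the path from $0$ to $w$, including $w$, and let $d=\max_wd_w$. Set $x_w=z_{d_w}$, where

$$z_0=p_l<p<z_1<\dots<z_d\le1.$$

Then $S(x)=S$.

If $S$ meets $P$, choose $z_d<1$. The point is unsafe and has positive likelihood, and this case has positive probability. Otherwise choose $z_d=1$. Some leaf other than $t$ then has rate 1, so the likelihood is zero.

The resulting prior meets (1) with equality and has $g=0<b$. ∎

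## Appendix C. Proof of CBI Theorem 2

If $D<1$, Lemma 1(c) and $b\le1$ give $R<\infty$.

For the converse, we use the following theorem [14]. In a digraph with nonnegative arc costs and every node reachable from the root, the least cost of an arborescence equals the maximum of $\sum_Ua_U$. Here $U$ ranges over nonempty sets of non-root nodes, $a_U\ge0$, and the sets entered by any one arc have total weight at most that arc's cost.

If $D\ge1$, take such weights with total at least 1. If no set of positive weight contains $t$, then no claim entering $t$ carries any weight. Since all doubts are positive, we can then give $\{t\}$ a small positive weight.

Scale the weights to total 1. Place $a_U$ at $x[U,(1+p)/2]$ if $t\in U$, and at $x[U,1]$ otherwise. This prior is admissible. Points of the first kind are unsafe with positive likelihood, and points of the second kind have likelihood zero. Hence $C=0$. ∎

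## Appendix D. Proof of CBI Theorem 3

**Problem:** Maximise $b(F)/g(F)$ on an arbitrary network, under the hypotheses of Theorem 3.

**Solution:** The supremum is $\kappa$ times the value of (7).

*Proof.* Let $Z$ be a random subset of $V$ containing each $v$ independently with probability $1-\rho_v$. With $\max\emptyset=0$, define

$$\Phi(y)=\mathbb E\max_{v\in Z}y_v,\qquad \rho(U)=\prod_{v\in U}\rho_v=\Pr(Z\cap U=\emptyset).$$

*Stage 1: the least feasible $w_{00}$ is $\Phi(y)$.* For $i\le j$, put

$$w^*_{ij}=\mathbb E\max\big(\{y_i\}\cup\{y_v:v\in Z,\ v>j\}\big).$$

Then $w^*_{im}=y_i$ and $w^*_{00}=\Phi(y)$. For fixed $j$, every $w^*_{ij}$ is the same nondecreasing function evaluated at $y_i$. Conditioning on whether $j\in Z$ therefore gives, for $i<j$,

$$w^*_{i,j-1}=\rho_jw^*_{ij}+(1-\rho_j)\max\{w^*_{ij},w^*_{jj}\}.$$

This is the larger of the two lower bounds in (7). Thus $w^*$ is feasible, and backward induction shows that every feasible $w$ satisfies $w\ge w^*$.

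*Stage 2: from a prior to the programme.* For $\tau\in T$, let $K_\tau$ be the set of safe points at which $\tau$ is the first tested version with rate above $\epsilon$. Given an admissible prior, put

$$y_v=\Pr(X_t>p,\ X_v>p),\qquad z_v^\tau=\Pr(X\in K_\tau,\ X_v>\epsilon),\qquad M=y_t+\sum_\tau z^\tau_\tau\le1.$$

Claim $(u,v)$ is violated on unsafe mass at least $(y_v-y_u)^+$, and on mass at least $(z^\tau_v-z^\tau_u)^+$ within $K_\tau$. These regions are disjoint. Hence the left side of the first constraint of (7) is at most $\delta_{uv}$.

The remaining mass $1-M$ is safe, with all tested rates at most $\epsilon$. Thus $g\ge(1-M)G_0$.

For unsafe $x$, put $U(x)=\{v:x_v>p\}$. Since $L_t$ is nonincreasing on $[p,1]$, we have $L(x)\le\kappa G_0\,\rho(U(x))$. For each fixed $Z$, the unsafe mass on which $U(X)$ meets $Z$ is at least $\max_{v\in Z}y_v$. Averaging over $Z$ gives

$$b\le\kappa G_0\,(y_t-\Phi(y)).$$

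If $\lambda>0$ and $\lambda(1-M)\le1$, then $\lambda\le1+\lambda M$. So $\lambda(y,z,w^*)$ is feasible in (7), with objective at least $\lambda b/(\kappa G_0)$.

When $g>0$, take $\lambda=G_0/g$ to obtain objective at least $b/(\kappa g)$. When $g=0<b$, we have $M=1$, so every $\lambda$ is allowed and (7) is unbounded.

*Stage 3: from the programme to a prior.* Given feasible $(y,z,w)$, form a measure with three parts:

- Unit mass at a point with no violation and likelihood $G_0$. Take all rates equal to $\epsilon$, except that $x_t=p_l$ if $L_t(p_l)<L_t(\epsilon)$. That exception requires $k_t>0$, in which case no claim leaves $t$.
- Mass $ds$ at $x[\{v:y_v>s\},p]$, for $0\le s<y_t$.
- For each $\tau\in T$, mass $ds$ at $x[\{v:z^\tau_v>s\},1]$, for $0\le s<z^\tau_\tau$. These points have likelihood zero.

This measure has finite support and total mass $1+y_t+\sum_\tau z^\tau_\tau$. The mass violating $(u,v)$ is at most the left side of the first constraint of (7). After normalisation it is therefore admissible, and

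$$R\ge\kappa\int_0^{y_t}\rho(\{v:y_v>s\})\,ds=\kappa\,\mathbb E\Big(y_t-\max_{v\in Z}y_v\Big)^+\ge\kappa(y_t-w_{00}).\qquad∎$$

## Appendix E. Proof of CBI Theorem 4

**Problem:** Approximate $R$ for arbitrary failure counts, given a tree decomposition.

**Solution:** Use programme (8) below, written in terms of the bags.

*Proof.* Put $h=\eta/m$ and $J=\lceil W/h\rceil$. Let $I_t=[p,1]$, and $I_v=[p_l,1]$ for $v\ne t$. Write $L_v^*=\max_{I_v}L_v$ and $L^*=\prod_vL_v^*$. By Lemma 1(c), $R$ is finite.

*Stage 1: negligible points.* Put mass $\delta_{\min}$ at a maximiser for $L^*$ and the rest at $(p_l,\dots,p_l)$. This prior is admissible and shows that

$$R\ge\delta_{\min}L^*e^{-\Lambda}/G_0.$$

Call an unsafe point *negligible* if $L<e^{-W}L^*$. For any admissible prior, Lemma 1(c) bounds the contribution of negligible points to $b/g$ by

$$\frac{e^{-W}L^*}{(1-D)G_0}\le\eta R.$$

*Stage 2: rounding the other unsafe points.* For $z\in I_v$, define

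$$a_v(z)=\big\lceil h^{-1}\ln(L_v^*/L_v(z))\big\rceil.$$

By unimodality, each set $\{z\in I_v:a_v(z)\le j\}$ is a nonempty closed interval. Let $\Gamma$ consist of the left endpoints of these intervals, for $v\in V$ and $0\le j\le J$. Thus $|\Gamma|\le m(J+1)$. Put

$$\mathcal A=\prod_v\{z\in\Gamma\cap I_v:a_v(z)\le J\},\qquad L^-(x)=L^*\exp\Big(-h\sum_va_v(x_v)\Big).$$

We have $e^{-\eta}L\le L^-\le L$ on $\prod_vI_v$.

At an unsafe point that is not negligible, $a_v(x_v)\le J$ for every $v$. Round each coordinate down to $\Gamma$. This creates no violation. It also increases no $a_v$, since the left endpoint of the relevant interval is in $\Gamma$. The rounded point $\check x$ lies in $\mathcal A$ and satisfies $L^-(\check x)\ge e^{-\eta}L(x)$.

*Stage 3: rounding all remaining points.* Let $\mathcal G=\{p_l,\epsilon,1\}^m$ and $L^\circ(x)=L(x)\mathbf 1_{x_t\le p}$.

The point $\hat x$ of Lemma 1(b) satisfies $L^\circ(\hat x)\le L^\circ(x)$. Indeed, the left side is zero if $x_t>\epsilon$ or any tested rate exceeds $\epsilon$. Otherwise the inequality is that of the lemma.

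For $x\in\mathcal G$, set $c_v(x_v)=-\infty$ if $x_v=1$ and $v$ is tested or is the target. Otherwise set

$$c_v(x_v)=\Big\lceil h^{-1}\ln\frac{L_v(x_v)}{\min\{L_v(p_l),L_v(\epsilon)\}}\Big\rceil\in\{0,\dots,J\}.$$

Then $L^+(x)=G_0\exp(h\sum_vc_v(x_v))$ satisfies $L^\circ\le L^+\le e^\eta L^\circ$ on $\mathcal G$.

Define $\tilde R$ by the following programme over nonnegative measures $\mu$ on $\mathcal A$ and $\nu$ on $\mathcal G$, where $\|\cdot\|$ denotes total mass:

$$\begin{aligned}
\text{maximise}\quad&\textstyle\int L^-d\mu\\
\text{subject to}\quad&\textstyle\int L^+d\nu=1,\\
&(\mu+\nu)\{x_v>x_u\}\le\delta_{uv}\|\mu+\nu\|\qquad(u,v)\in E.
\end{aligned} \tag{8}$$

Normalising a feasible pair and applying Lemma 1(a) gives $\tilde R\le R$.

Conversely, take an admissible prior. Round its non-negligible unsafe points into $\mathcal A$, and all other points into $\mathcal G$. The result is admissible, and the proof of Lemma 1(c) shows that $\int L^+d\nu>0$. After rescaling, Stages 1–3 give

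$$\tilde R\ge e^{-2\eta}(b/g-\eta R).$$

Taking the supremum yields $\tilde R\ge e^{-2\eta}(1-\eta)R\ge(1-3\eta)R$.

*Stage 4: a compact form of (8).* Contract bags contained in a neighbour, root the tree, and duplicate bags with many children. We obtain $O(m)$ bags, each with at most two children, without increasing the width. Assign each version to one bag containing it.

For $x\in\mathcal A$, define a bag's *score* as the sum of $a_v(x_v)$ over versions assigned to that bag or its descendants. Scores lie in $\{0,\dots,mJ\}$. A bag's *state* lists its coordinates and its children's scores, and hence determines its own score.

Introduce a nonnegative mass for each state of each bag. Require each parent and child to induce the same measure on their shared coordinates together with the child's score.

Every $\mu$ gives masses satisfying these equations. Conversely, given such masses, start with the measure on root states. Extend it down the tree, using each child's conditional distribution given the information shared with its parent. The bags containing a version are connected, so each coordinate receives a single value. Induction from the leaves shows that the recorded scores are the true sums. This produces a measure $\mu$ with the given state masses.

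Represent $\nu$ in the same way, using $c_v$ and allowing the score $-\infty$. Each violation is determined within one bag, and $L^-$ and $L^+$ are determined by root scores. Thus (8) is linear in the state masses. Their number is

$$O\big(m\,(m(J+1))^{\omega+1}(mJ+2)^2\big)=(mW/\eta)^{O(\omega+1)},$$

and the number of constraints is also $(mW/\eta)^{O(\omega+1)}$. ∎

## Appendix F. Proof of Theorem 5

The fractional chromatic number $\chi^*$ of a graph is defined as follows: $1/\chi^*$ is the largest $\alpha$ such that some random independent set contains every vertex with probability at least $\alpha$. Unless P = NP, $\chi^*$ cannot be approximated within any constant factor in polynomial time [20].

Take a graph with $q$ vertices and $\ell\ge1$ edges. It suffices to distinguish $\chi^*\le r$ from $\chi^*>2r$ for each integer $2\le r\le q$. The least accepted $r$ then satisfies $r-1<\chi^*\le2r$, which gives a constant-factor approximation.

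*Stage 1: the network.* Put

$$\xi=\frac1{2r(\ell+1)},\qquad\sigma=\frac{\xi}{8(q+\ell+2)}.$$

Create versions $s,t,f$, a version $u_i$ for each vertex $i$, and versions $e_1,e_2,e_3$ for each edge $e=\{i,j\}$ with $i<j$. The claims are as follows.

| Claims | Doubt of each |
|---|---|
| $(0,s)$ | $\sigma$ |
| $(0,u_i)$ | $(1-1/r)\sigma$ |
| The *pair* of $e$: $(e_1,e_2)$ and $(e_3,f)$ | $\sigma/2$ |
| The *firm* claims: $(s,t)$ and, for each $e$, $(s,e_1)$, $(u_i,e_1)$, $(e_2,t)$, $(e_2,e_3)$, $(u_j,e_3)$ | $\dfrac{\xi\sigma}{16(5\ell+1)}$ |

The network is acyclic, the firm claims have total doubt $\xi\sigma/16$, and $\Delta\le\xi/8$.

Version $s$ has $n=\lceil1/p\rceil$ failure-free miles. Version $f$ has one failure in two miles. No other version is tested. Thus

$$L(x)=(1-x_s)^nx_f(1-x_f),\qquad G_0=(1-\epsilon)^np_l(1-p_l).$$

Put $A=(1-p)^n/4$. Since $(1-p)^n\ge(1-p)^{1+1/p}\ge(7/8)^9>1/4$, we have $L\le1/4\le4A$ everywhere.

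*Stage 2: if $\chi^*\le r$, then $R\ge A\sigma/G_0$.* By randomly deleting vertices if necessary, choose a random independent set $I$ containing each vertex with probability exactly $1/r$. For each edge, select an endpoint outside $I$, uniformly if both are outside. Each endpoint is selected with probability $1/r+(1-2/r)/2=1/2$.

Set $x_s=x_t=p$ and $x_f=1/2$. Set $x_{u_i}=p_l$ for $i\in I$, and $x_{u_i}=1$ otherwise. For $e=\{i,j\}$ with $i<j$, set

$$(x_{e_1},x_{e_2},x_{e_3})=\begin{cases}(p,p,p_l)&\text{if }i\text{ is selected},\\(p_l,1,1)&\text{if }j\text{ is selected}.\end{cases}$$

This point has likelihood $A$ and satisfies all firm claims. It violates each paired claim with probability $1/2$, and each $(0,u_i)$ with probability $1-1/r$.

Give this random point total mass $\sigma$. Put the rest at $x[\{s\},\epsilon]$, which violates nothing and has likelihood $G_0$. The prior is admissible and gives the stated bound.

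*Stage 3: if $\chi^*>2r$, then $R\le(1-\xi/8)A\sigma/G_0$.* Fix an admissible prior. Unsafe points satisfying all firm claims have $x_s\ge x_t>p$. They violate $(0,s)$, so their mass is at most $\sigma$. Call such a point *critical* if $x_f>x_s$, and let $M$ be the critical mass.

We claim that $M<(1-\xi)\sigma$. Suppose otherwise. A critical point violates at least one claim of every pair, since otherwise

$$x_f\le x_{e_3}\le x_{e_2}\le x_{e_1}\le x_s.$$

For each edge, the critical mass violating both paired claims is therefore at most $\sigma-M\le\xi\sigma$. Call a critical point *clean* if it violates exactly one claim of every pair. The clean mass $M'$ satisfies

$$\sigma\ge M'\ge(1-(\ell+1)\xi)\sigma=\Big(1-\frac1{2r}\Big)\sigma.$$

At a clean point, $I=\{i:x_{u_i}\le\epsilon\}$ is independent. To see this, take an edge $e=\{i,j\}$ with $i<j$. If $(e_1,e_2)$ holds, then $x_{u_i}\ge x_{e_1}\ge x_{e_2}\ge x_t>p$. If $(e_3,f)$ holds, then $x_{u_j}\ge x_{e_3}\ge x_f>p$.

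Each vertex belongs to $I$ on clean mass at least $M'-(1-1/r)\sigma\ge\sigma/(2r)$. Conditioning on clean points gives $\chi^*\le2r$, a contradiction. This proves the claim.

Critical points have $L\le A$. Other unsafe points satisfying the firm claims have

$$L\le x_s(1-x_s)^n\le p(1-p)^n\le A/2,$$

because $x_s>p>1/(n+1)$ and $p\le1/8$. Points violating a firm claim contribute at most $4A\cdot\xi\sigma/16$ to $b$. Hence

$$b\le AM+\frac A2(\sigma-M)+\frac{A\xi\sigma}4\le A\sigma(1-\xi/4).$$

Lemma 1(c) gives $g\ge(1-\xi/8)G_0$. Since $1-\xi/4\le(1-\xi/8)^2$, the bound on $R$ follows.

*Stage 4: conclusion.* The network size, $1/\delta_{\min}$ and $1/\xi$ are polynomial in $q$, while $A$ and $G_0$ are fixed rationals. The two cases are distinguished by deciding whether

$$C\ge\big(1+(1-\xi/8)A\sigma/G_0\big)^{-1},$$

or by approximating $R$ within a factor $1+\xi/32$. Either algorithm in the theorem would therefore imply P = NP. ∎
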